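\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\MM}{\mathbb M}
\newcommand{\hX}{\widehat{\mathcal X}}

\title{Sharp Error Bounds for Robust Orthogonal Tensor Approximation with Half-Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
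\maketitle

\begin{abstract}
Yang and Feng proposed to fit a rank-$R$ tensor with orthonormal factors by minimizing the Cauchy loss. We determine the accuracy of the global minimizers of this model, with error measured by the loss itself. Let the noise be i.i.d.\ and symmetric, and let the scale of the loss exceed a constant depending on the noise law. If the noise has a finite moment of some positive order, the error is $O(R(n_1+\cdots+n_d)\log d)$ for every rank and every signal, with no incoherence or boundedness assumption. For noise with a density, fixed order $d$ and $R\le\frac12\max_j n_j$, this is minimax optimal. For fixed $d$ and $R$ we also treat nonzero noise with arbitrary tails, and a class of losses that includes those of Huber, Cauchy, Welsch and Tukey. The worst-case error is then, up to constants, the largest loss of a single noise fiber. This nonlinear analogue of Seginer's theorem gives a necessary and sufficient tail condition for the optimal rate on cubical tensors. The main tool is a maximal inequality over unbounded polynomial images that does not depend on the ambient dimension.
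\end{abstract}

\section{Introduction}\label{sec:intro}
The canonical polyadic (CP) decomposition writes a multiway array as a short sum of rank-one terms \cite{KB}. Many applications require some of the factor matrices to have orthonormal columns, and the factors are then usually fitted by least squares \cite{CS}. A few very large entries can ruin such a fit.

For this reason, Yang and Feng \cite{YF} replaced the square by the Cauchy loss $\frac{\delta^2}{2}\log(1+x^2/\delta^2)$. They used the half-quadratic (HQ) structure of this loss to design an algorithm, HQ-ADMM, and proved its convergence to a stationary point. Their evidence that the model is robust consists of experiments and an analogy with classical redescending M-estimators. They also suggested studying other robust losses.

The analogy leaves a real difficulty open. The feasible set is unbounded, and it contains tensors that reproduce the noise exactly along a whole fiber. Existing analyses of robust tensor losses keep such candidates out through incoherence or entrywise bounds \cite{SX,DNNS}, and the model of \cite{YF} has neither. How accurate is this model, and which losses withstand which noise?

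This paper answers both questions for i.i.d.\ noise under a margin condition. The condition holds for every symmetric law once $\delta$ is large enough. Write $\Phi$ for the entrywise sum of the loss $\phi$, and $\cX^*,\hX\in\R^{n_1\times\cdots\times n_d}$ for the signal and a global minimizer. Our first result is that, with exponentially high probability,
\[
\Phi(\hX-\cX^*)\le C\,R(n_1+\cdots+n_d)\log d ,
\]
where $C$ depends only on the loss and the noise law. For the Cauchy loss this requires a moment of some positive order, so Cauchy noise is allowed. For bounded losses it requires no moment. Our second result, for fixed $d$ and $R$, losses of bounded influence and nonzero noise with arbitrary tails, is that with high probability
\[
\sup_{\cX^*}\Phi(\hX-\cX^*)\ \asymp\ \max_{\text{fibers}}\ \Phi(\text{noise on the fiber}).
\]
Hence for $n\times\cdots\times n$ tensors the optimal rate $n$ is attained if and only if a noise entry $Z$ satisfies $\Pp(\phi(Z)>x)=O(x^{-d})$. Under Cauchy noise, the worst-case error is of order $n$ for the Cauchy loss and at least of order $n^d$ for Huber's loss. This confirms the preference for redescending losses expressed in \cite{YF}. For $d\ge3$ and incoherent, well-conditioned signals of moderate rank and sufficient strength, we also recover each latent factor. These results concern the model. We do not claim that a global minimizer can be found efficiently.

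Sect.~\ref{sec:problem} gives the setting and compares it with earlier work. Sect.~\ref{sec:max} proves the maximal inequality on which the analysis rests. The two error bounds are stated and proved in Sect.~\ref{sec:error}, and their consequences are drawn in Sect.~\ref{sec:cons}. Sect.~\ref{sec:concl} concludes.

\section{Problem Formulation and Assumptions}\label{sec:problem}
\paragraph{Notations} Tensors have order $d\ge2$ and size $n_1\times\cdots\times n_d$, with entries indexed by a multi-index $i$. We put $n:=\max_jn_j$. A \emph{fiber} is a set of multi-indices obtained by fixing all coordinates but one. The symbol $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c$ and $C$ may change from line to line.

\paragraph{The estimator} Fix $1\le R\le\min_jn_j$ and $1\le t\le d$. As in \cite{YF}, let $\MM$ be the set of tensors $\sum_{k=1}^R\sigma_k\bigotimes_{j=1}^d\mathbf u_{j,k}$ with unit vectors $\mathbf u_{j,k}$, such that the last $t$ of the matrices $U_j=[\mathbf u_{j,1},\ldots,\mathbf u_{j,R}]$ have orthonormal columns. We observe
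\[
\cA=\cX^*+\cZ,\qquad \cX^*\in\MM,
\]
where the entries of $\cZ$ are independent copies of a real random variable $Z$. Using the loss $\delta^2\phi(x/\delta)$ amounts to dividing the data by $\delta$. We therefore take $\delta=1$ and consider
\begin{equation}\label{eq:model}
\min_{\cX\in\MM}\ \Phi(\cA-\cX),\qquad \Phi(\cX):=\sum\nolimits_i\phi(\cX_i).
\end{equation}
For bounded $\phi$ the infimum may not be attained. By a \emph{solution} $\hX$ we mean any feasible point whose objective value is within $1$ of the infimum.

\begin{definition}\label{def:hq}
An even $C^1$ function $\phi$ with $\phi(0)=0$ is an \emph{HQ loss} if $\phi'$ is $1$-Lipschitz, $\phi$ is $C^2$ near $0$ with $\phi''(0)=1$, and the weight $\omega(x):=\phi'(x)/x$ is nonnegative and nonincreasing on $(0,\infty)$.
\end{definition}
The monotonicity of $\omega$ is the usual half-quadratic condition \cite{GR}. We shall use three further conditions, in different combinations.
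\begin{itemize}
\item[(M)] \emph{Margin.} There is $\kappa\in(0,\frac12]$ such that, for every $x$, the variable $\phi(Z-x)-\phi(Z)$ is integrable and has mean at least $\kappa\phi(x)$.
\item[(E)] \emph{Exponential moment of the loss.} $\E e^{\eta\phi(Z)}<\infty$ for some $\eta>0$.
\item[(B)] \emph{Bounded influence.} There is $C_0$ such that $\phi(z+x)-\phi(z)\le C_0\phi(x)$ for all $z$ and all $|x|\ge1$.
\end{itemize}
The Cauchy loss $\frac12\log(1+x^2)$ and Huber's loss are HQ losses satisfying (B) with $C_0=2$. Every bounded HQ loss satisfies (B) and (E). Examples are the Welsch loss $\frac12(1-e^{-x^2})$, the Tukey loss $\frac16(1-(1-x^2)_+^3)$ and the Geman--McClure loss $x^2/(2+2x^2)$. For the Cauchy loss, (E) says that $\E|Z|^\eta<\infty$ for some $\eta>0$.

\begin{remark}
The closest results on heavy-tailed tensors are the following. Auddy and Yuan \cite{AY} treat rank one and noise of finite variance. Shen and Xia \cite{SX} obtain optimal rates for incoherent Tucker tensors with the pseudo-Huber and quantile losses, given $2+\varepsilon$ moments and a good initial point. D'Orsi et al.\ \cite{DNNS} allow symmetric noise without moments, but they bound the entries of the candidates and obtain a slower rate. These papers provide efficient algorithms, whereas our subject is the model \eqref{eq:model} itself. In regression, Wen et al.\ \cite{WBK} analyze the Cauchy loss for bounded regression functions. The $\rho$-estimators of Baraud, Birg\'e and Sart \cite{BBS} allow unbounded VC-subgraph models. They are different estimators, and their bound for such models is in the Hellinger loss and has an extra logarithmic factor.

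For the square loss, the relevant quantity is the injective norm of the noise. Seginer \cite{Seg} proved that the expected norm of a centered i.i.d.\ matrix is comparable to that of its longest row or column. Lucca and Pesenti \cite{LP} extended this to tensors under a moment assumption, and Lin and Lu \cite{LL} removed that assumption. Theorem~\ref{th:fiber} is modeled on these results, but it concerns a process that is nonlinear in the tensor and noise that need not be integrable.
\end{remark}

\subsection{Quantitative properties of HQ losses}
\begin{lemma}\label{lem:loss}
An HQ loss is nondecreasing on $[0,\infty)$, its square root is subadditive, and
\begin{equation}\label{eq:basic}
\phi(1)\min\{x^2,1\}\le\phi(x)\le \tfrac12x^2,\quad \phi'(x)^2\le2\phi(x),\quad \phi(z)-\phi(z-x)\le2\phi(z)-\tfrac12\phi(x).
\end{equation}
Under {\rm(B)}, $\phi'$ is bounded and, with $C_1:=C_0+2$,
\begin{equation}\label{eq:min}
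\phi(z)-\phi(z-x)\le C_1\min\{\phi(z),\phi(x)\}-\tfrac12\phi(x),\qquad |x|\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
For $x>0$ we have $0\le\phi'(x)\le x$ and $\phi(x)=\int_0^xs\omega(s)\,ds\ge x\phi'(x)/2$. Thus $\phi(x)/x^2$ is nonincreasing. This gives the subadditivity of $\sqrt\phi$ and the first two claims in \eqref{eq:basic}. The third follows from $\phi(x)\le2\phi(z)+2\phi(z-x)$. Under (B) we have $\phi'(z)-\frac12\le\phi(z+1)-\phi(z)\le C_0\phi(1)$, so the odd function $\phi'$ is bounded. Finally, \eqref{eq:min} follows from \eqref{eq:basic} if $\phi(z)\le\phi(x)$, and from (B) otherwise.
\end{proof}

\begin{proposition}[Margin]\label{prop:margin}
Let $\phi$ be an HQ loss satisfying {\rm(B)}, and let $Z$ be symmetric. Then $Z/\delta$ satisfies {\rm(M)} for all sufficiently large $\delta$. If $Z$ is also unimodal and $\omega>0$, this holds for every $\delta>0$.
\end{proposition}
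\begin{proof}
Put $\Psi(x):=\E[\phi(Z/\delta-x)-\phi(Z/\delta)]$. By \eqref{eq:min},
\begin{equation}\label{eq:far}
\Psi(x)\ge\phi(x)\Big(\tfrac12-C_1\E\min\{\phi(Z/\delta)/\phi(x),1\}\Big),\qquad|x|\ge1.
\end{equation}
For large $\delta$ this is at least $\phi(x)/4$. By symmetry, $\Psi(x)=\E g(Z/\delta,x)$ with $g(z,x)=\frac12\phi(z+x)+\frac12\phi(z-x)-\phi(z)$. Here $|g|\le x^2/2$. Since $\phi$ is $C^2$ near $0$, the ratio $g(z,x)/x^2$ tends to $\phi(x)/x^2$ as $z\to0$, uniformly in $0<|x|\le1$. Hence $\Psi\ge\phi/2$ on $[-1,1]$ for large $\delta$.

In the unimodal case, Khinchine's theorem says that $Z/\delta$ is a mixture of uniform laws on intervals $[-v,v]$. The margin of such a law has derivative $(\phi(v+x)-\phi(v-x))/(2v)$, read as $\phi'(x)$ if $v=0$. This is nonnegative for $x\ge0$ and asymptotic to $\omega(v)x$ as $x\to0$, where $\omega(0):=1$. So $\Psi(x)\ge c\min\{x^2,1\}$. This suffices for bounded $\phi$. For unbounded $\phi$, \eqref{eq:far} gives $\Psi(x)\ge\phi(x)/4$ for large $|x|$.
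\end{proof}

\section{A Half-Quadratic Maximal Inequality}\label{sec:max}
Tensors of CP rank at most $R$ form the image of a polynomial map. Covering numbers are available for bounded parts of such images \cite{ZK}, but a tensor with small $\Phi$ can have enormous entries. We avoid coverings by passing to complex parameters, where a supremum is controlled by an integral. Put
\[
\chi(y):=\frac{|y|^2}{1+|y|^2},\qquad y\in\CC .
\]
Call $f:\CC\to\R$ \emph{$b$-admissible} if it has a $b$-Lipschitz gradient on $\CC\cong\R^2$ and is constant on $\{|y|\ge1\}$.

\begin{theorem}[Maximal inequality]\label{th:max}
Let $F:\CC^m\to\CC^N$ be a polynomial map of degree at most $q$, where $q\ge1$. Let $(f_i,b_i)$, $1\le i\le N$, be independent random pairs such that $f_i$ is $b_i$-admissible. Suppose that for some $\lambda\in(0,1]$ and $L\ge2$,
\begin{equation}\label{eq:hyp}
\E e^{f_i(y)}\le e^{-\lambda\chi(y)},\qquad \E\big[(b_i+2)e^{f_i(y)}\big]\le L\qquad\text{for all }i\text{ and all }y\in\CC .
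\end{equation}
Then
\[
\E\sup_{\theta\in\CC^m}\exp\Big(\sum_{i=1}^Nf_i(F_i(\theta))\Big)\le\Big(\frac{9e^2Lq}{\lambda}\Big)^m .
\]
\end{theorem}

We use two classical facts. Let $V$ be a closed complex submanifold of complex dimension $m$ in a complex Euclidean space, and let $V_s:=V\cap\{\|w\|\le s\}$. If $0\in V$ and $g\ge0$ is smooth and plurisubharmonic, then $\int_{V_s}g\ge g(0)\pi^ms^{2m}/m!$. This is the mean value inequality on minimal submanifolds \cite[Ch.~1]{CM}, whose complex form goes back to Lelong. If $V$ is algebraic, then $\operatorname{vol}(V_s)\le\deg(V)\pi^ms^{2m}/m!$; see \cite[Ch.~3]{Chi}. Integrating against $2se^{-s^2}ds$ turns these two facts, respectively, into
\begin{equation}\label{eq:facts}
\int_Vg(w)e^{-\|w\|^2}\ge\pi^mg(0),\qquad\qquad \int_Ve^{-\|w\|^2}\le\pi^m\deg(V).
\end{equation}

Fix $\epsilon>0$ and append to $F$ the coordinates $F_{N+l}(\theta):=\epsilon\theta_l$, $1\le l\le m$, with $f_{N+l}:=0$ and $b_{N+l}:=0$. This makes $F$ a closed embedding. In the rest of this section, $i$ runs over $\{1,\ldots,N+m\}$ and $B$ runs over the $m$-element subsets of this set. Write $a_B:=\prod_{i\in B}a_i$ and
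\[
J_B:=\det\big(\partial F_i/\partial\theta_l\big)_{i\in B,\,l\le m},\qquad d\nu_B:=|J_B|^2\prod_{i\in B}(1+|F_i|^2)^{-2}\,d\theta ,
\]
where $d\theta$ is Lebesgue measure on $\CC^m$.

The first lemma uses the half-quadratic property in its probabilistic form, that of a Gaussian scale mixture \cite{CI}. The point is that reweighting the coordinates does not increase the degree.

\begin{lemma}[Volume bound]\label{lem:vol}
$\displaystyle\sum_B\int\exp\Big(-\lambda\sum_i\chi(F_i)\Big)d\nu_B\le(\pi q/\lambda)^m$.
\end{lemma}
\begin{proof}
For positive weights $W_i$, the image of $\theta\mapsto(\sqrt{W_i}F_i(\theta))_i$ is a closed algebraic submanifold. Its degree is at most $q^m$ by B\'ezout's theorem. By the Cauchy--Binet formula, its volume element is $\sum_BW_B|J_B|^2d\theta$. Hence \eqref{eq:facts} gives
\begin{equation}\label{eq:gauss}
\sum_B\int W_B|J_B|^2\exp\Big(-\sum_iW_i|F_i|^2\Big)d\theta\le(\pi q)^m .
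\end{equation}
By Fatou's lemma this also holds for $W_i\ge0$. Now take the $W_i$ independent, each a sum of a Poisson$(\lambda)$ number of independent standard exponential variables. Then
\[
\E e^{-W_i|y|^2}=e^{-\lambda\chi(y)},\qquad \E\big[W_ie^{-W_i|y|^2}\big]=\frac{\lambda e^{-\lambda\chi(y)}}{(1+|y|^2)^2}.
\]
Taking the expectation of \eqref{eq:gauss} proves the lemma.
\end{proof}

\begin{lemma}[Pointwise bound]\label{lem:point}
Let $a_i:=b_i+2$. If $\max_l|\theta^0_l|\le1/\epsilon$, then
\[
\exp\Big(\sum_if_i(F_i(\theta^0))\Big)\le\Big(\frac9\pi\Big)^m\sum_Ba_B\int\exp\Big(\sum_if_i(F_i)\Big)d\nu_B .
\]
\end{lemma}
\begin{proof}
Put $x_i:=F_i(\theta^0)$ and $I:=\{i:|x_i|>1\}\subset\{1,\ldots,N\}$. On $\Omega:=\{\theta:F_i(\theta)\ne0\text{ for all }i\in I\}$ define
\[
w_i:=F_i-x_i\quad(i\notin I),\qquad w_i:=1/F_i-1/x_i\quad(i\in I).
\]
We claim that there are constants $v_i\in\CC$ such that, on $\Omega$,
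\begin{equation}\label{eq:tangent}
f_i(F_i)-f_i(x_i)\ge\operatorname{Re}(v_iw_i)-b_i|w_i|^2 .
\end{equation}
For $i\notin I$ this is Taylor's inequality. For $i\in I$ take $v_i=0$. If $|F_i|\ge1$, the left side is zero. If $|F_i|<1$, it is at least $-b_i(1-|F_i|)^2$, because $\nabla f_i$ vanishes on the unit circle. In that case $|w_i|\ge1/|F_i|-1\ge1-|F_i|$, which proves \eqref{eq:tangent}.

Next, let $x_i':=x_i$ for $i\notin I$ and $x_i':=1/x_i$ for $i\in I$. In both cases $|x_i'|\le1$, and
\begin{equation}\label{eq:chart}
\Big|\frac{dw_i}{dF_i}\Big|^2=\frac{(1+|w_i+x_i'|^2)^2}{(1+|F_i|^2)^2}\le\frac{(3+2|w_i|^2)^2}{(1+|F_i|^2)^2}\le\frac{9e^{2|w_i|^2}}{(1+|F_i|^2)^2}.
\end{equation}
The map $\theta\mapsto(\sqrt{a_i}w_i)_i$ embeds $\Omega$ as a closed complex submanifold through $0$. Indeed, its last $m$ coordinates are an invertible affine function of $\theta$, and some $w_i$ blows up as $\theta$ approaches a point outside $\Omega$. Apply the first inequality in \eqref{eq:facts} to the plurisubharmonic function $\exp(\operatorname{Re}\sum_iv_iw_i)$. This gives
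\[
\pi^m\le\sum_Ba_B\int_\Omega|J_B|^2\prod_{i\in B}\Big|\frac{dw_i}{dF_i}\Big|^2\exp\Big(\sum_i\big[\operatorname{Re}(v_iw_i)-(b_i+2)|w_i|^2\big]\Big)d\theta .
\]
Inserting \eqref{eq:chart} and \eqref{eq:tangent} yields the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:max}]
By independence and \eqref{eq:hyp}, for every $\theta$ and $B$,
\[
\E\Big[a_B\exp\sum_if_i(F_i)\Big]\le L^m\prod_{i\le N,\ i\notin B}e^{-\lambda\chi(F_i)}\le(e^2L)^m\exp\Big(-\lambda\sum_i\chi(F_i)\Big),
\]
since at most $2m$ indices are missing from the product and $\lambda\chi\le1$. The right side in Lemma~\ref{lem:point} does not depend on $\theta^0$. Take its expectation and apply Lemma~\ref{lem:vol}. This proves the bound for the supremum over $\max_l|\theta_l|\le1/\epsilon$. Letting $\epsilon\downarrow0$ finishes the proof by monotone convergence.
\end{proof}

\section{Error of the Estimator}\label{sec:error}
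The first main result holds for all orders, sizes and ranks. It is proved in Sect.~\ref{sec:proof1}.

\begin{theorem}[Optimal rate]\label{th:rate}
Let $\phi$ be an HQ loss, and assume {\rm(M)} and {\rm(E)}. Put $D:=R(n_1+\cdots+n_d)$. There are constants $c,C$, depending only on $\phi$ and the law of $Z$, with the following properties.
\begin{enumerate}
\item For every $\cX^*\in\MM$ and $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:growth}
\tfrac\kappa2\Phi(\cX-\cX^*)\le\Phi(\cA-\cX)-\Phi(\cA-\cX^*)+C(D\log d+u)\quad\text{for all }\cX\in\MM,
\end{equation}
and every solution satisfies $\Phi(\hX-\cX^*)\le C(D\log d+u)$.
\item The same holds when $\MM$ is replaced by any subset of the image of a real polynomial map in $m$ variables of degree at most $q$, with $m\log(2q)$ in place of $D\log d$.
\item If $Z$ has a density, every estimator $\widetilde\cX$ satisfies $\sup_{\cX^*\in\MM}\E\,\Phi(\widetilde\cX-\cX^*)\ge cR(n-R)$.
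\end{enumerate}
\end{theorem}

The second result drops (E) and identifies the error for arbitrary tails. Its proof is in Sect.~\ref{sec:proof2}. Define
\[
\Gamma:=\max_{\text{fibers }\mathfrak f}\ \sum_{i\in\mathfrak f}\phi(\cZ_i).
\]

\begin{theorem}[Fiber law]\label{th:fiber}
Let $\phi$ be an HQ loss, assume {\rm(B)} and {\rm(M)}, and let $\Pp(Z\ne0)>0$. There are $c,C,n_0$, depending only on $\phi$, the law of $Z$, $d$ and $R$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For all $\cX^*\in\MM$ simultaneously, every solution satisfies
\begin{equation}\label{eq:fiber}
c\,\Gamma-\Phi(\cX^*)\ \le\ \Phi(\hX-\cX^*)\ \le\ C\,\Gamma .
\end{equation}
\end{theorem}
In particular, the relative error $\Phi(\hX-\cX^*)/\Phi(\cX^*)$ tends to zero in probability if and only if $\Gamma/\Phi(\cX^*)$ does.

\begin{remark}
1. Inequality \eqref{eq:growth} bounds the error of any feasible point, such as an output of HQ-ADMM, in terms of its optimality gap.

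2. A linear image of a polynomial model is a polynomial model. Thus item 2 of Theorem~\ref{th:rate} bounds the error in the fitted values for the completion and regression variants proposed in \cite[Sect.~3]{YF}, for every design.

3. Suppose (B) holds and an adversary who sees the noise adds a tensor $\mathcal O$ to $\cA$. The objective then changes everywhere by at most $C\sum_{\mathcal O_i\ne0}(1+\phi(\mathcal O_i))$. So the error bound of Theorem~\ref{th:rate} increases by at most a constant multiple of this sum.
\end{remark}

\subsection{Proof of Theorem \ref{th:rate}}\label{sec:proof1}
Define
\[
h(z,x):=\phi(z)-\phi(z-x)+\tfrac\kappa2\phi(x).
\]
By (M), $\E h(Z,x)\le-\frac\kappa2\phi(x)$. Inequality \eqref{eq:growth} is an upper bound on $\sum_ih(\cZ_i,\Delta_i)$ for $\Delta=\cX-\cX^*$.

We modify $h$ to obtain an admissible function. Given $M\ge1$, fix a smooth $\beta:\CC\to[0,1]$ with $\beta=0$ on $\{|y|\le M\}$ and $\beta=1$ on $\{|y|\ge2M\}$. Given $\zeta:\R\to\R$, put
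\begin{equation}\label{eq:H}
H(z,y):=(1-\beta(y))\big[h(z,\operatorname{Re}y)-(\operatorname{Im}y)^2\big]+\beta(y)\zeta(z).
\end{equation}

\begin{lemma}\label{lem:H}
Assume {\rm(M)} and $\E\zeta(Z)<0$, and suppose that $Y:=1+|\phi'(Z)|+|\zeta(Z)|$ has a finite exponential moment of some positive order. Let $Z_1,\ldots,Z_N$ be independent copies of $Z$, and let $F$ be as in Theorem~\ref{th:max}. Then with probability at least $1-e^{-u}$,
\[
\sup_\theta\sum_iH(Z_i,F_i(\theta))\le C(m\log(2q)+u),
\]
where $C$ depends only on $H$ and the law of $Z$.
\end{lemma}
\begin{proof}
We have $h(z,0)=0$ and $\partial_xh(z,0)=\phi'(z)$, and $\partial_xh(z,\cdot)$ is $2$-Lipschitz. Therefore $H(Z,\cdot)$ has a $CY$-Lipschitz gradient and $|H(Z,y)|\le CY\min\{|y|,1\}$. By (M) and \eqref{eq:basic}, $\E H(Z,y)\le-c\min\{|y|^2,1\}$. Using $e^x\le1+x+x^2e^{|x|}$, we get for a sufficiently small fixed $s>0$
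\[
\E e^{sH(Z,y)}\le1-(cs-Cs^2)\min\{|y|^2,1\}\le\exp\big(-\tfrac{cs}2\min\{|y|^2,1\}\big).
\]
For such $s$ we also have $\E[Ye^{sH(Z,y)}]\le\E[Ye^{CsY}]<\infty$. Hence the functions $f_i(y):=sH(Z_i,2My)$ are admissible and satisfy \eqref{eq:hyp}, with $\lambda$ and $L$ depending only on $H$ and the law of $Z$. Apply Theorem~\ref{th:max} to $F/(2M)$, followed by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
We choose $M$ and $\zeta$ such that $\E\zeta(Z)<0$ and $h(z,x)\le\zeta(z)$ whenever $|x|\ge M$. If $\phi$ is unbounded, \eqref{eq:basic} shows that $\zeta(z):=2\phi(z)-\phi(M)/4$ works for large $M$. If $\phi_\infty:=\sup\phi$ is finite, take
\[
\zeta(z):=\phi(z)+\tfrac\kappa2\phi_\infty-\phi(M/2)\mathbf 1\{|z|\le M/2\}.
\]
Letting $x\to\infty$ in (M) gives $\E\phi(Z)\le(1-\kappa)\phi_\infty$, so again $\E\zeta(Z)<0$ for large $M$.

In both cases $h(z,x)\le H(z,x)$ for all real $x$, and $Y\le C(1+\phi(Z))$ by \eqref{eq:basic}. By (E), Lemma~\ref{lem:H} applies to the parametrization of the model minus $\cX^*$. This proves item 2. Item 1 is the case $m=D$, $q=d$, with each $\sigma_k$ absorbed into a factor.

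For item 3, permute the modes so that $n_1=n$. Since $Z$ has a density, translation is continuous in total variation. Choose $a>0$ such that $Z$ and $Z+2a$ are at total variation distance at most $1/3$. For $G\in\{\pm a\}^{(n-R)\times R}$ and large $s$, the matrix
\[
[\mathbf v_1,\ldots,\mathbf v_R]:=\begin{bmatrix}G\\ (s^2I-G^\top G)^{1/2}\end{bmatrix}
\]
has orthogonal columns. Hence $\cX_G:=\sum_k\mathbf v_k\otimes\mathbf e_k\otimes\cdots\otimes\mathbf e_k$ lies in $\MM$ for every $t$. As $s\to\infty$, the lower block is $sI+o(1)$. So for large $s$, changing one entry of $G$ changes the law of $\cA$ by at most $1/2$ in total variation. For uniformly random $G$, any estimator therefore misses the sign of each entry of $G$ with probability at least $1/4$, and each miss costs at least $\phi(a)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:fiber}}\label{sec:proof2}
Put $r:=2R$, so that every $\cX-\cX^*$ has CP rank at most $r$. We assume throughout that $n$ is large, and constants may now depend on $d$ and $R$. The new task is to control positions where both the noise and the error are large.

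We first show that, after reordering its slices, a low-rank tensor behaves like a monotone array. The proof iterates the maximal-volume principle \cite{GT}. A related localization of the large coordinates in a linear subspace appears in \cite{CWW}. A \emph{shape} is an integer vector $l=(l_1,\ldots,l_d)$ with $1\le2^{l_j}\le\lceil n_j/r\rceil$. Its sides are the numbers $r2^{l_j}\le2n$, and its volume $v_l$ is their product.

\begin{lemma}[Monotone rearrangement]\label{lem:mono}
Let $\Delta$ have CP rank at most $r$. Each set $\{1,\ldots,n_j\}$ has a partition into groups $I_{j,l_j}$ of size at most $r2^{l_j}$ such that the boxes $Q_l:=\prod_jI_{j,l_j}$, indexed by shapes, satisfy
\[
\sum_lv_l\max_{i\in Q_l}\phi(\Delta_i)\le(4r^2)^d\,\Phi(\Delta).
\]
\end{lemma}
\begin{proof}
The slices of $\Delta$ along mode $j$ span a space of dimension at most $r$. Among them choose a basis of maximal volume, and add further slices to obtain a block of $r$ indices. Remove this block and repeat with the remaining slices. Only the last block may be smaller than $r$. By Cramer's rule, if $k'\le k$, each slice in block $k$ is a linear combination of the slices in block $k'$ with coefficients in $[-1,1]$. Let $I_{j,l_j}$ be the union of the blocks numbered $2^{l_j},\ldots,2^{l_j+1}-1$.

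Call a product of $d$ blocks a cell, and put $l_j':=\max\{l_j-1,0\}$. The box $Q_{l'}$ consists of $\prod_j2^{l'_j}\ge v_l/(2r)^d$ cells. For each such cell $E$ and each $i\in Q_l$, the linear relations above, used in every mode, give $|\Delta_i|\le\sum_{i'\in E}|\Delta_{i'}|$. Since $\sqrt\phi$ is monotone and subadditive, it follows that $\phi(\Delta_i)\le r^d\sum_{i'\in E}\phi(\Delta_{i'})$. Summing over the cells gives
\[
v_l\max_{i\in Q_l}\phi(\Delta_i)\le(2r^2)^d\sum_{i\in Q_{l'}}\phi(\Delta_i).
\]
Each $l'$ arises from at most $2^d$ shapes $l$, which proves the lemma.
\end{proof}

The next lemma is a discrepancy argument in the spirit of \cite{FKS}.

\begin{lemma}[Large entries]\label{lem:heavy}
For every $\varepsilon\in(0,1)$ there are $\tau,C>0$ such that, for large $n$, with probability at least $1-n^{-3/2}$, every $\Delta$ of CP rank at most $r$ satisfies
\[
\sum_iy_i\mathbf 1\{y_i>\tau\}\le\varepsilon\Phi(\Delta)+C\Gamma,\qquad y_i:=\min\{\phi(\cZ_i),\phi(\Delta_i)\}.
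\]
\end{lemma}
\begin{proof}
Put $\alpha:=\varepsilon/(4(4r^2)^d)$, $b_0:=8(d+2)/\alpha$ and $p_s:=\Pp(\phi(Z)>s)$. Choose $\tau>0$ with $2p_\tau\le(\alpha/e)^2$. By the quantile transform, we may assume that there are independent uniform variables $\xi_i$ such that $\phi(\cZ_i)>s$ implies $\xi_i\le p_s$. Let $p$ range over the powers of $1/2$ in $[1/n,(\alpha/e)^2]$.

For a shape $l$, let $a$ be its longest side and put $b:=v_l/a$. Call the shape \emph{thin} if $b<b_0$, and \emph{thick} otherwise. Call it \emph{$p$-regular} if $p^{\alpha b/2}\le(a/(2en))^{d+2}$.

\emph{Regular shapes.} There are at most $(2en/a)^{ad}$ boxes whose sides have size at most $a$. A box with at most $v_l$ entries contains more than $\alpha v_l$ indices with $\xi_i\le p$ with probability at most $(ep/\alpha)^{\alpha v_l}\le p^{\alpha ab/2}$. For a $p$-regular shape, the union bound over boxes is thus at most $(a/(2en))^{2a}\le n^{-2}$. There are $O(\log^{d+1}n)$ pairs $(l,p)$. Hence, outside an event of probability $O(n^{-2}\log^{d+1}n)$,
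\begin{equation}\label{eq:disc}
\#\{i\in Q_l:\xi_i\le p\}\le\alpha v_l
\end{equation}
for all $p$, all $p$-regular $l$, and all partitions as in Lemma~\ref{lem:mono}.

\emph{Thick irregular shapes.} Let $V_p$ be the total volume of the thick shapes that are not $p$-regular. These shapes have $a<2enp^{4b/b_0}$. Summing first over the dyadic values of $a$, and then over the other sides, gives
\[
V_p\le Cn\sum_{b\ge b_0}b^{d}p^{4b/b_0}\le Cnp^4 .
\]
Since $V_p$ is an integer, it vanishes unless $p\ge cn^{-1/4}$. Fix a fiber $\mathfrak f_0$ of length $n$, and let $N_s:=\#\{i\in\mathfrak f_0:\phi(\cZ_i)>s\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup_s|N_s/n-p_s|\le n^{-1/3}$ outside an event of probability $2\exp(-2n^{1/3})$. For $s\ge\tau$, let $p(s)$ be the smallest power of $1/2$ that is at least $\max\{p_s,1/n\}$. If $V_{p(s)}\ne0$, then $p_s\ge p(s)/2\ge2n^{-1/3}$, and so $N_s\ge np(s)/4$. In all cases,
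\begin{equation}\label{eq:V}
V_{p(s)}\le CN_s .
\end{equation}

\emph{Summation.} Given $\Delta$, take the boxes of Lemma~\ref{lem:mono} and put $m_l:=\max_{i\in Q_l}\phi(\Delta_i)$. Let $s$ run over $\tau,2\tau,4\tau,\ldots$, so that $y\mathbf 1\{y>\tau\}\le\sum_s2s\mathbf 1\{y>s\}\le4y$ for $y\ge0$. By \eqref{eq:disc}, \eqref{eq:V} and Lemma~\ref{lem:mono}, the thick boxes contribute at most
\[
\sum_s2s\Big(\sum_{l:\,m_l>s}\alpha v_l+CN_s\Big)\le4\alpha\sum_lv_lm_l+4C\sum_{i\in\mathfrak f_0}\phi(\cZ_i)\le\varepsilon\Phi(\Delta)+4C\Gamma .
\]
A thin box is covered by fewer than $b_0$ fibers in the direction of its longest side. These fibers depend only on that direction and on the other $d-1$ coordinates of $l$, for which there are boundedly many choices. So all thin boxes together lie in a bounded number of fibers, and they contribute at most $C\Gamma$.
\end{proof}

The last lemma serves for the lower bound. Write $G(\Delta):=\Phi(\cZ)-\Phi(\cZ-\Delta)$ for the decrease of the objective from $\cX^*$ to $\cX^*+\Delta$.

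\begin{lemma}\label{lem:gain}
For every $\varepsilon>0$ there is $\Lambda$ such that, with probability at least $1-2e^{-n}$, every $\Delta$ of CP rank at most $r$ satisfies $|G(\Delta)|\le\Lambda\Phi(\Delta)+\varepsilon n$.
\end{lemma}
\begin{proof}
Choose a smooth $g:\CC\to\R$, supported in the unit disc, with $g(y)=\operatorname{Re}y$ for $|y|\le1/2$. Choose a smooth $\vartheta$ that is comparable to $\chi$ and equals $1$ for $|y|\ge1$. Taylor's inequality, the boundedness of $\phi'$ and (B) give
\[
|\phi(z)-\phi(z-x)-\phi'(z)g(x)|\le C\phi(x),\qquad z,x\in\R .
\]
By (M), the mean of $\phi(Z-x)-\phi(Z)$ is minimal at $x=0$, so $\E\phi'(Z)=0$. For $s\ge1$ and a fixed sign, let $f_i:=\pm s\phi'(\cZ_i)g-C_2s^2\vartheta$. If $C_2$ is large enough, Hoeffding's lemma shows that \eqref{eq:hyp} holds with $\lambda=1$ and $L=Cs^2$. Apply Theorem~\ref{th:max} for both signs, with $m\le rdn$ and $q=d$. With probability at least $1-2e^{-n}$, for all $\Delta$ under consideration,
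\[
\Big|\sum_i\phi'(\cZ_i)g(\Delta_i)\Big|\le Cs\,\Phi(\Delta)+Cn\,\frac{\log(2s)}s .
\]
It remains to take $s$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fiber}]
Since $\Pp(Z\ne0)>0$, we have $\Gamma\ge c_1n$ with probability at least $1-e^{-cn}$.

For the upper bound, take $\tau$ from Lemma~\ref{lem:heavy} with $\varepsilon=\kappa/(4C_1)$. Suppose first that $\phi$ is unbounded. Choose $M\ge1$ with $\phi(M)\ge4(C_1\tau+1)$, and define $H$ by \eqref{eq:H} with $\zeta\equiv-1$. For real $x$ and $y:=\min\{\phi(z),\phi(x)\}$, inequality \eqref{eq:min} gives
\[
h(z,x)-H(z,x)=\beta(x)\big(h(z,x)+1\big)\le\beta(x)\big(C_1y-\tfrac14\phi(x)+1\big)\le C_1y\mathbf 1\{y>\tau\}.
\]
As $\phi'$ is bounded, Lemma~\ref{lem:H} applies. Use it with $u=n$ and the parametrization of all tensors of CP rank at most $r$. Together with Lemma~\ref{lem:heavy}, it shows that all such $\Delta$ satisfy
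\[
G(\Delta)+\tfrac\kappa2\Phi(\Delta)=\sum_ih(\cZ_i,\Delta_i)\le Cn+\tfrac\kappa4\Phi(\Delta)+C\Gamma .
\]
If $\phi$ is bounded, the same inequality follows from item 2 of Theorem~\ref{th:rate}, applied to this parametrization with zero signal. A solution has $G(\hX-\cX^*)\ge-1$, so $\Phi(\hX-\cX^*)\le C\Gamma$.

For the lower bound, let $\mathfrak f$ be a fiber attaining $\Gamma$. Let $\cX_{\mathfrak f}$ agree with $\cA$ on $\mathfrak f$ and vanish elsewhere. It has rank at most one, so it belongs to $\MM$. Let $\cX^\circ$ be $\cX^*$ with the entries on $\mathfrak f$ set to zero. Its CP rank is at most $R+1\le r$. Every solution satisfies
\[
G(\hX-\cX^*)\ge G(\cX_{\mathfrak f}-\cX^*)-1=\Gamma+G(-\cX^\circ)-1 .
\]
Applying Lemma~\ref{lem:gain} with $\varepsilon=c_1/8$ to both sides yields
\[
\Lambda\Phi(\hX-\cX^*)\ge\Gamma-\Lambda\Phi(\cX^*)-c_1n/4-1\ge\Gamma/2-\Lambda\Phi(\cX^*).
\]
None of the exceptional events depends on $\cX^*$, and their total probability is below $1/n$ for large $n$.
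\end{proof}

\section{Consequences}\label{sec:cons}
In this section $n_1=\cdots=n_d=n$.

\paragraph{Which loss withstands which noise}
\begin{corollary}\label{cor:tail}
Under the assumptions of Theorem~\ref{th:fiber}, fix $d$ and $R$ and let $n\to\infty$. Then $n^{-1}\sup_{\cX^*\in\MM}\Phi(\hX-\cX^*)$ is bounded in probability if and only if $\Pp(\phi(Z)>x)=O(x^{-d})$.
\end{corollary}
\begin{proof}
By \eqref{eq:fiber}, with $\cX^*=0$ for the lower bound, it suffices to decide when $\Gamma/n$ is bounded in probability. If it is, then so is $\max_i\phi(\cZ_i)/n$. Hence $n^d\,\Pp(\phi(Z)>Kn)$ is bounded for some $K$, which is the tail condition.

Conversely, assume the tail condition and fix $K\ge1$. Some $\phi(\cZ_i)$ exceeds $Kn$ with probability at most $CK^{-d}$. The variable $\phi(Z)\mathbf 1\{\phi(Z)\le Kn\}$ has mean at most $C$ and second moment at most $C\log(Kn)$. By Bennett's inequality, a sum of $n$ independent copies exceeds $Cn+dKn$ with probability at most $(C\log(Kn)/n)^d$. There are only $dn^{d-1}$ fibers, so the union bound tends to zero.
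\end{proof}

Table~\ref{tab} lists the resulting conditions. Consider Cauchy noise, for which Proposition~\ref{prop:margin} gives (M) at every scale for both the Cauchy and the Huber loss. The Cauchy loss has error $O(n)$. For Huber's loss, $\Gamma\ge\max_i|\cZ_i|-\frac12$, which is of order $n^d$. Since $\phi(x)\le x^2/2$, \eqref{eq:fiber} gives
\[
\|\hX-\cX^*\|_F^2\ge2c\,\Gamma-\|\cX^*\|_F^2 .
\]
So the Huber fit has Frobenius error at least of order $n^{d/2}$ whenever $\|\cX^*\|_F=o(n^{d/2})$, even if the signal is incoherent.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Loss & Condition on $\Pp(|Z|>x)$\\
\midrule
Huber & $O(x^{-d})$\\
Cauchy & $O((\log x)^{-d})$\\
Welsch, Tukey, Geman--McClure & none\\
\bottomrule
\end{tabular}
\caption{Necessary and sufficient conditions for worst-case error $O(n)$, under (M), for fixed $d$ and $R$.}\label{tab}
\end{table}

\paragraph{Recovery of the latent factors}
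A bound on $\Phi$ permits a few very large entries of error. The next result excludes them when the signal is spread out. The assumption is on the signal only, and the estimator is still that of \eqref{eq:model}.

\begin{theorem}\label{th:factor}
Assume the hypotheses of Theorem~\ref{th:rate}, and let $d\ge3$. Suppose that every factor matrix $U_j$ of $\cX^*$ has singular values in $[1/\gamma,\gamma]$ and entries of modulus at most $\sqrt{\mu/n}$. There are $c_*,C_*,C$, depending only on $\phi$, the law of $Z$, $d$, $\gamma$ and $\mu$, with the following property. If
\[
R\le c_*\sqrt n\qquad\text{and}\qquad\sigma_{\min}:=\min_k|\sigma_k|\ge C_*\sqrt{Rn},
\]
then with probability at least $1-e^{-n}$ every solution satisfies, for some permutation $\pi$,
\[
\|\hX-\cX^*\|_F\le C\sqrt{Rn},\qquad \max_{j,k}\ \sin\angle(\widehat{\mathbf u}_{j,k},\mathbf u_{j,\pi(k)})\le C\sqrt{Rn}/\sigma_{\min}.
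\]
\end{theorem}
\begin{proof}
Let $\Delta:=\hX-\cX^*$, and let $\Pi$ be the coordinate projection onto $E:=\{i:|\Delta_i|>1\}$. By Theorem~\ref{th:rate} and \eqref{eq:basic}, both $|E|$ and $\|\Delta-\Pi\Delta\|_F^2$ are at most $K:=CRn$.

\emph{Subspaces.} The mode-$j$ unfolding of $\cX^*$ is $U_j\operatorname{diag}(\boldsymbol\sigma)V_j^\top$, where $V_j$ is the Khatri--Rao product of the other factors. The singular values of $V_j$ lie in $[\gamma^{1-d},\gamma^{d-1}]$, and its rows have squared norm at most $R(\mu/n)^{d-1}$. Delete the columns of the unfolding that meet $E$. This removes at most $K$ rows of $V_j$, so for small $c_*$ its least singular value remains at least $\gamma^{1-d}/2$.

Let $P_j$ and $\widehat P_j$ be the orthogonal projections onto the ranges of $U_j$ and $\widehat U_j$. Since $I-\widehat P_j$ annihilates the unfolding of $\hX$, the remaining columns give
\begin{equation}\label{eq:sub}
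\|(I-\widehat P_j)U_j\operatorname{diag}(\boldsymbol\sigma)\|_F\le C\sqrt K .
\end{equation}
For large $C_*$ it follows that $\widehat P_j$ has rank $R$ and $\|\widehat P_j-P_j\|\le C\sqrt K/\sigma_{\min}\le1/(4d)$.

\emph{Frobenius error.} Put $P:=\bigotimes_jP_j$ and $\widehat P:=\bigotimes_j\widehat P_j$. For small $c_*$ we have $\|\Pi P\|^2\le K(\gamma^2\mu R/n)^d\le1/16$, and hence $\|\Pi\widehat P\|\le1/2$. By \eqref{eq:sub}, $\|(I-\widehat P)\cX^*\|_F\le C\sqrt K$. The identity $\Delta=\widehat P\Delta-(I-\widehat P)\cX^*$ now gives $\|\Pi\Delta\|_F\le\frac12\|\Delta\|_F+C\sqrt K$. Therefore $\|\Delta\|_F\le C\sqrt K$.

\emph{Columns.} Let $\mathbf a_{j,k}:=U_j^\dagger\widehat{\mathbf u}_{j,k}$, where $\dagger$ denotes the pseudoinverse. Put
\[
\cT:=\sum_k\widehat\sigma_k\bigotimes\nolimits_j\mathbf a_{j,k},\qquad \cS:=\sum_k\sigma_k\mathbf e_k^{\otimes d}.
\]
Then $\|\cT-\cS\|_F\le\varepsilon\sigma_{\min}$, where $\varepsilon:=C\sqrt K/\sigma_{\min}$ is small. All unfoldings of $\cT$ thus have rank $R$, and $(\mathbf a_{j,k})_k$ is a basis of $\R^R$ for each $j$.

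Write $\cT(\mathbf w)$ and $\cS(\mathbf w)$ for the contractions with a unit vector $\mathbf w$ in mode 1. View them as matrices, with rows indexed by mode 2 and columns by the other modes. They differ by at most $\varepsilon\sigma_{\min}$ in Frobenius norm, and $\|\cS(\mathbf w)\|_F\ge\sigma_{\min}$. Let $\mathbf w_k$ be a unit vector orthogonal to all $\mathbf a_{1,k'}$ with $k'\ne k$. Then $\cT(\mathbf w_k)$ is a multiple of $\bigotimes_{j\ge2}\mathbf a_{j,k}$. By the Eckart--Young theorem, $\cS(\mathbf w_k)$ lies within $\varepsilon\sigma_{\min}$ of a multiple of some $\mathbf e_{\pi(k)}^{\otimes(d-1)}$. Hence
\begin{equation}\label{eq:angle}
\sin\angle\Big(\bigotimes\nolimits_{j\ge2}\mathbf a_{j,k},\ \mathbf e_{\pi(k)}^{\otimes(d-1)}\Big)\le\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon ,
\end{equation}
and the same bound holds for each factor and each subproduct.

To see that $\pi$ is injective, suppose $\pi(k)=\pi(k')$ with $k\ne k'$. Put $\mathbf e:=\mathbf e_{\pi(k)}$ and $\mathbf f:=\mathbf e^{\otimes(d-2)}$. Take a unit vector $\mathbf w\perp\mathbf e$ in the span of $\mathbf w_k$ and $\mathbf w_{k'}$. By \eqref{eq:angle},
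\[
\cT(\mathbf w)=s(\mathbf e+\mathbf x)(\mathbf f+\mathbf y)^\top+s'(\mathbf e+\mathbf x')(\mathbf f+\mathbf y')^\top,
\]
where $\mathbf x,\mathbf x'\perp\mathbf e$ and $\mathbf y,\mathbf y'\perp\mathbf f$ have norm at most $4\varepsilon$. The block of this matrix orthogonal to $\mathbf e$ and $\mathbf f$ is
\[
s\mathbf x\mathbf y^\top+s'\mathbf x'\mathbf y'^\top=(s\mathbf x+s'\mathbf x')\mathbf y^\top+\mathbf x'(s\mathbf y+s'\mathbf y')^\top-(s+s')\mathbf x'\mathbf y^\top .
\]
The three expressions in parentheses are the other three blocks, so this block has norm at most $C\varepsilon\|\cT(\mathbf w)\|_F$. But $\cS(\mathbf w)$ lies entirely in this block, which is a contradiction for small $\varepsilon$.

Contracting in mode 2 instead gives the bound for $\mathbf a_{1,k}$. The permutation is the same, because both contractions determine it from mode 3. Finally, $P_j\widehat{\mathbf u}_{j,k}=U_j\mathbf a_{j,k}$ and $\|\widehat{\mathbf u}_{j,k}-P_j\widehat{\mathbf u}_{j,k}\|\le\|\widehat P_j-P_j\|\le C\varepsilon$. The bound on the angles follows.
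\end{proof}

\section{Conclusions}\label{sec:concl}
Under a margin condition and a fractional moment, the Cauchy-loss model of \cite{YF} has error proportional to its number of parameters at each fixed order. This holds for every rank and every signal, and no further constraint on the model is needed. At fixed rank, the worst-case error of an HQ loss of bounded influence is governed by the worst noise fiber, and this determines exactly which tails each loss withstands. Two questions remain open here: the optimal dependence on $R$ in the fiber law, and the conditions under which HQ-ADMM reaches an objective value low enough for \eqref{eq:growth} to give the optimal rate.

\end{document}
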